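\documentclass[nopreprintline,3p]{elsarticle}

\usepackage{hyperref}
\usepackage{amsmath,amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{definition}{Definition}
\newdefinition{example}{Example}
\newproof{proof}{Proof}

\newcommand{\Skip}{\texttt{skip}}
\newcommand{\pop}{\texttt{pop}}
\newcommand{\push}{\texttt{push}}
\newcommand{\com}{\mathit{com}}
\newcommand{\x}{\mathtt{x}}
\newcommand{\xtop}{\mathtt{x}_{\mathtt{top}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\Ph}{\mathcal{P}^{\mathrm{h}}}
\newcommand{\neXt}{\mathcal{X}}
\newcommand{\Until}{\mathbin{\mathcal{U}}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\At}{\mathit{At}}
\newcommand{\Sh}{\mathit{Sh}}
\newcommand{\low}{\mathit{low}}
\newcommand{\nxt}{\mathit{next}}
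\newcommand{\done}{\Rightarrow}

\begin{document}

\begin{frontmatter}

\title{LTL Model Checking of Register Pushdown Systems \\
beyond the Freshness Property}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Register pushdown systems (RPDS) model recursive programs over an infinite
data domain. Takata, Senda and Seki showed that their LTL model checking
problem is undecidable when atomic propositions are defined by register
automata. They reduced it to pushdown systems (PDS) under the freshness
property, which lets the system and the automata guess only fresh values.
This paper drops the assumption on the automata and weakens the one on the
system to \emph{finite width}: each call sees a bounded number of the values
stored beneath it. The system may mix fresh and unrestricted guesses.
We show that finite width is decidable in exponential time, and we construct
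a trace-equivalent PDS for every system of finite width.
The condition is optimal in the following sense. For a fixed RPDS without
freshness constraints, model checking is decidable if and only if the width
is finite. For an arbitrary fixed RPDS, the same equivalence holds after
adding two history registers, which only record earlier register values.
Finally, the problem is 2EXPTIME-complete when a bound on the width is given
in binary, and it is 2EXPTIME-complete under the freshness property.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Pushdown systems (PDS) describe the control flow of recursive programs.
Their model checking problem for linear temporal logic (LTL) is
decidable~\cite{BEM97}, even with a \emph{regular valuation}, where a finite
automaton inspects the whole stack to evaluate each atomic
proposition~\cite{EKS03}.

Programs also pass around identifiers, which are better modelled by an
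infinite set of data values. Register automata (RA)~\cite{KF94} and register
pushdown systems (RPDS)~\cite{MRT17,STS21} keep such values in finitely many
registers and test them for equality. They can also \emph{guess} a value that
is neither in a register nor at the stack top. An unrestricted guess may
happen to hit a value buried in the stack, whereas a \emph{fresh} guess may
not. Both kinds are present in fresh-register automata~\cite{Tze11} and in
their pushdown extension, whose emptiness problem is decidable~\cite{MT18}.

Two methods are known for LTL model checking of RPDS with valuations defined
by RA. Senda, Takata and Seki~\cite{STS21} proved EXPTIME-completeness when
the automata are backward-deterministic. Takata, Senda and Seki~\cite{TSS22}
proved undecidability for general automata. They recovered decidability under
the \emph{freshness property}, which says that all guesses of the system and
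of the automata are fresh, by constructing a bisimilar PDS. Their exponential
time bound assumes that the finite automata produced by the reduction are
backward-deterministic. This leaves two questions: how much freshness is
needed, and whether the cost of determinization can be avoided.

In this paper we address both questions. We let each rule declare which of
its guesses are fresh, and we allow arbitrary RA, with any number of
registers, in a valuation. The \emph{width} of a system is the largest number
of values from the underlying stack that appear in the registers during one
call. The freshness property bounds the width by the number of registers, but
a system of finite width may also make infinitely many unrestricted guesses.
We take the starting stack to have one cell, which is no restriction for the
upper bounds.

The results are as follows.
(i)~Every RPDS of finite width, with any regular valuation, can be reduced to
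a PDS with the same traces. If the system has the freshness property, the PDS
is bisimilar to it, so the main result of~\cite{TSS22} is a special case
(Theorem~\ref{th:reduction}).
(ii)~Finite width is decidable in exponential time. Model checking is
2EXPTIME-complete under the freshness property, and also when a bound on the
width is given in binary. For systems of finite width with no given bound, it
is in 3EXPTIME (Theorem~\ref{th:complexity}). The lower bound needs only
deterministic automata and a fixed formula (Theorem~\ref{th:hard}).
(iii)~\emph{Every} fixed RPDS of infinite width without freshness constraints
has an undecidable model checking problem. So does every other RPDS of
infinite width once two history registers are added
(Theorem~\ref{th:dichotomy}). Hence finite width defines the largest class
that is closed under adding history registers and has decidable model
checking.

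Several ingredients come from earlier work. Storing automaton states in stack
cells, and using stack inspection to verify an alternating machine, are ideas
of~\cite{EKS03}. Reusable names for data values appear in~\cite{MRT17} and in
the theory of session automata~\cite{BHLM14}. The latter paper shows that a
fresh-register automaton becomes a session automaton on words with boundedly
many overlapping sessions, and Lemma~\ref{lem:table} adapts that idea.
Boundedness of the stack words in that sense does not imply finite width
(Example~\ref{ex:width}). Model checking of systems that create only fresh
values was also studied in~\cite{BCGK12}. Section~\ref{sec:infinite} uses the
folklore encoding of freshness by time stamps, saturation over orbits as
in~\cite{CL15}, and pumping up to renaming as in~\cite{NTS23}.

Sections~\ref{sec:prelim} and~\ref{sec:rpds} give the definitions.
Section~\ref{sec:mc} states the model checking problem and proves the lower
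bound. Section~\ref{sec:width} introduces width and states the main theorems.
Section~\ref{sec:pds} constructs the PDS, Section~\ref{sec:infinite} treats
infinite width, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

We write $[n]=\{1,\ldots,n\}$ and $\N_0=\{0,1,\ldots\}$, and we fix a
countably infinite set $D$ of \emph{data values}. An \emph{assignment} to
$k\ge1$ registers is a tuple $\theta\in D^k$. Tuples and words are also
regarded as the sets of their entries, and maps are applied to them entrywise.
The letters of a word $w$ are $w(0),w(1),\ldots$\,. Stacks are written top
first, and the \emph{height} of a cell is counted from the bottom, starting
at~$1$.

\subsection{LTL and pushdown systems}

LTL formulas over a finite nonempty set $\At$ of atomic propositions are built
with Boolean connectives, $\neXt$ (next) and $\Until$ (until). They have the
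usual semantics on infinite words over $2^{\At}$, and $\Diamond$ and $\Box$
are the usual abbreviations.

A PDS has finitely many states, stack symbols and rules
$(p,\gamma)\to(q,\com)$, where $\com$ is $\pop$, $\Skip$ or $\push(\gamma')$.
Such a rule applies in state $p$ with stack top $\gamma$. A valuation of a PDS
is \emph{simple} if the propositions true in a configuration depend only on
its state and stack top.

\begin{proposition}[\cite{BEM97,EKS03}]\label{prop:pds}
Given a PDS with a starting configuration, a simple valuation and an LTL
formula $\varphi$, one can decide whether all infinite runs satisfy $\varphi$
in time polynomial in the size of the input and in $2^{|\varphi|}$.
\end{proposition}

\subsection{Equivalence relations over registers}

As in~\cite{TSS22}, a \emph{guard} for $k$ registers is an equivalence
relation $\phi$ on the symbols
$\x_1,\ldots,\x_k,\x'_1,\ldots,\x'_k,\xtop$. Give these symbols the values
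$\theta(1),\ldots,\theta(k),\theta'(1),\ldots,\theta'(k),d$. We write
$(\theta,d,\theta')\models\phi$ if two symbols receive equal values exactly
when $\phi$ relates them. For an equivalence relation $\psi$ on
$\x_1,\ldots,\x_k$, we define $\theta\models\psi$ likewise. These notions make
sense over any set of values and are invariant under injective maps. The guard
$\phi$ \emph{guesses} register $i$ if $\x'_i$ is related to none of
$\x_1,\ldots,\x_k,\xtop$.

\section{Register pushdown systems and register automata}
\label{sec:rpds}

\begin{definition}
A \emph{$k$-RPDS} $\calP=(P,\Delta)$ consists of a finite set $P$ of states
and a finite set $\Delta$ of rules $(p,\phi,F)\to(q,\com)$. Here $\phi$ is a
guard, $F$ is a set of registers guessed by $\phi$, and $\com$ is $\pop$,
$\Skip$ or $\push(j)$ with $j\in[k]$.

An \emph{instantaneous description} (ID) is an element of
$P\times D^k\times D^*$. The rule above gives a transition
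$(p,\theta,du)\done(q,\theta',w')$ whenever
\begin{equation}\label{eq:concrete}
(\theta,d,\theta')\models\phi
\quad\text{and}\quad
\theta'(i)\notin u\ \text{ for all } i\in F,
\end{equation}
where $w'$ is $u$, $du$ or $\theta'(j)du$ for $\pop$, $\Skip$ and $\push(j)$,
respectively. The values $\theta'(i)$ with $i\in F$ are the \emph{fresh
guesses} of the transition. A \emph{run} is an infinite sequence of IDs linked
by transitions.

We call $\calP$ \emph{ordinary} if $F=\emptyset$ in every rule. It has the
\emph{freshness property} if in every rule $F$ contains all guessed registers.
It is \emph{guess-free} if no rule guesses a register, in which case both
conditions hold.
\end{definition}

Two IDs are \emph{isomorphic} if a permutation of $D$ maps one to the other.
Permutations preserve transitions. In~\cite{TSS22} a fresh guess must also
avoid certain values that were in the registers earlier. Avoiding finitely many
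additional values is always possible and gives an isomorphic successor. The two
semantics are therefore bisimilar and give the same model checking problem.

\begin{example}\label{ex:jump}
Consider the guards with the following classes:
\[
\phi_0:\ \{\x_1,\xtop\},\{\x'_1\};\qquad
\phi_1:\ \{\x_1,\x'_1\},\{\xtop\};\qquad
\phi_2:\ \{\x_1,\x'_1,\xtop\}.
\]
Start the following $1$-RPDS in the ID $(p,d_0,d_0)$:
\begin{alignat*}{2}
r_1&=(p,\phi_0,\{1\})\to(p,\push(1)),\qquad&
r_2&=(p,\phi_0,\emptyset)\to(q,\Skip),\\
r_3&=(q,\phi_1,\emptyset)\to(q,\pop),&
r_4&=(q,\phi_2,\emptyset)\to(p,\Skip).
\end{alignat*}
Rule $r_1$ installs an exception handler with a fresh identifier, $r_2$ raises
an exception with an unrestricted identifier, and $r_3,r_4$ unwind the stack to
the matching handler. The system is not ordinary and lacks the freshness
property.
\end{example}

\begin{definition}
An \emph{$m$-RA} $\calA=(Q,\delta,\xi)$ is an $m$-RPDS $(Q,\delta)$ with only
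pop rules, together with a set $\xi$ of pairs $(q,\psi)$, where $q\in Q$ and
$\psi$ is an equivalence relation on $\x_1,\ldots,\x_m$. An ID of $\calA$ is
\emph{accepted} if it can reach an ID $(q,\theta,\varepsilon)$ with
$\theta\models\psi$ for some $(q,\psi)\in\xi$. The automaton is
\emph{deterministic} if each ID has at most one successor.
\end{definition}

\section{LTL model checking problem and valuations}
\label{sec:mc}

Let $\calP=(P,\Delta)$ be a $k$-RPDS and let $m\ge k$. For a $k$-tuple
$\theta$, let $\bar\theta$ be the $m$-tuple obtained by appending copies of
$\theta(1)$.

\begin{definition}
A \emph{regular valuation} $\Lambda$ is given by a number $m\ge k$ and, for
each $A\in\At$, an $m$-RA $\calA_A$ with state set $Q_A\supseteq P$. We put
$A\in\Lambda(p,\theta,w)$ iff $\calA_A$ accepts $(p,\bar\theta,w)$. The
\emph{trace} of a run $\rho$ is $\Lambda(\rho(0))\Lambda(\rho(1))\ldots$\,.
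\end{definition}

\begin{definition}
The \emph{model checking problem} is the following.
\begin{description}
\item[Instance:] an RPDS $\calP$, a starting ID $c_0=(p_0,\theta_0,d_0)$ with
$d_0\in D$, a regular valuation $\Lambda$ and an LTL formula $\varphi$.
\item[Question:] Is $\varphi$ true on the traces of all runs from $c_0$?
\end{description}
In the problem \emph{for a fixed system}, only $\Lambda$ and $\varphi$ are
input.
\end{definition}

From now on each RPDS comes with its starting ID, and runs start there. The
one-cell starting stack costs nothing in the upper bounds. A stack of length
$n$ can be built in $n$ preliminary steps from extra registers, which
afterwards duplicate register~$1$, and $\varphi$ is then replaced by
$\neXt^n\varphi$.

We first show that the problem is hard even when nothing is guessed. A guard
fixes all equalities among the registers, so polynomially many rules cannot
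keep many bits in the equality pattern. We keep them in a permutation of the
registers instead.

\begin{theorem}\label{th:hard}
The model checking problem is 2EXPTIME-hard for guess-free $k$-RPDS,
deterministic guess-free $k$-RA and a fixed formula, where $k$ is part of the
input.
\end{theorem}
\begin{proof}
Alternating exponential space equals 2EXPTIME~\cite{CKS81}. It is therefore
2EXPTIME-hard to decide, given $n$ in unary and an alternating Turing machine
$M$, whether $M$ accepts the blank tape, under the following promises. The head
starts at cell $0$, moves by $\pm1$ and stays in $\{0,\ldots,2^n-1\}$. All
computations halt. Each non-halting state $q$ and symbol $\sigma$ have two
transitions, denoted $(q,\sigma,1)$ and $(q,\sigma,2)$.

The \emph{letters} are $\$$, the transitions of $M$, and bits $b_{i,0},b_{i,1}$
for $i\in[n]$. We identify them with distinct data values. The system $\calP$
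has one register for each letter and never changes its registers. It is thus a
PDS over the letters, with one guard for each possible stack top. An
\emph{address} is a word $b_{1,x_1}\ldots b_{n,x_n}$, least significant bit
first.

The system searches an accepting computation tree depth first. It starts with
stack $\$$ in state $\mathit{call}_q$ for the initial state $q$ of $M$.
\begin{itemize}
\item In $\mathit{call}_q$, it moves to $\mathit{ret}$ if $q$ is accepting and
blocks if $q$ is rejecting. Otherwise it pushes an arbitrary address, chooses
$\sigma$ and enters $\mathit{chk}_{q,\sigma}$.
\item In $\mathit{chk}_{q,\sigma}$, it pushes $(q,\sigma,j)$ and calls the
target state of that transition. Here $j=1$ if $q$ is universal, and $j$ is
arbitrary otherwise.
\item In $\mathit{ret}$, if the top is $\$$, it enters $\mathit{done}$ and
stays there forever. If the top is $(q,\sigma,1)$ with $q$ universal, it
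replaces the top by $(q,\sigma,2)$ and calls the target state. Otherwise it
pops the transition and the address below it and returns to $\mathit{ret}$.
\end{itemize}
In $\mathit{chk}_{q,\sigma}$ the stack has the form
$\alpha_t\delta_{t-1}\alpha_{t-1}\ldots\delta_0\alpha_0\$$, with addresses
$\alpha_j$ and transitions $\delta_j$. There, proposition $A_1$ says that
$\alpha_t$ is $\alpha_{t-1}$ plus the move of $\delta_{t-1}$, or is $0$ if
$t=0$. Proposition $A_2$ says that $\sigma$ is the symbol written by $\delta_j$
for the largest $j<t$ with $\alpha_j=\alpha_t$, or is blank if there is no
such~$j$. Both hold in all other states. Proposition $A_3$ holds only in
$\mathit{done}$. As long as $A_1\land A_2$ has always held, the chosen head
positions and scanned symbols are those of a computation of $M$. So $M$ accepts
iff some run violates $\neg(\Box(A_1\land A_2)\land\Diamond A_3)$.

The automata for $A_1$ and $A_2$ first read $\alpha_t$, and they exchange the
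registers of $b_{i,0}$ and $b_{i,1}$ whenever bit $i$ is $1$. Afterwards, bit
$i$ of another address agrees with $\alpha_t$ iff it equals the first register
of that pair. The other letters remain in their own registers. This suffices
for $A_2$: the automaton remembers $\sigma$ and the last transition read, and
looks for the first address that agrees everywhere.

For $A_1$, the automaton also remembers the least significant bit $x$ of
$\alpha_t$ and the number $z$ of consecutive low bits equal to $x$. We have
$\alpha_t=\alpha_{t-1}+1$ iff $x=0$, $z<n$, and the two addresses differ exactly
in the lowest $z+1$ bits. The test for $-1$ is the same with $x=1$, and
$\alpha_t=0$ iff $x=0$ and $z=n$.

These automata, and the trivial one for $A_3$, have polynomially many states.
Their registers always hold a permutation of the letters, so one rule for each
state and each register matching the top is enough.
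\qed
\end{proof}

\section{Finite width property}
\label{sec:width}

\begin{definition}
Let $\rho$ be a run with $\rho(t)=(p_t,\theta_t,w_t)$. A \emph{call} is a time
$t\ge1$ with $|w_t|>|w_{t-1}|$. Its \emph{return time} $t'$ is the least $t'>t$
with $|w_{t'}|<|w_t|$, or $\infty$ if there is none. The call \emph{shares} the
values in
\[
\Sh(t)=w_{t-1}\cap\bigcup_{t\le s\le t'}\theta_s .
\]
The \emph{width} of $\calP$ is the supremum of $|\Sh(t)|$ over all calls of all
runs, and is $0$ if there are none.
\end{definition}

\begin{proposition}\label{prop:fresh}
A $k$-RPDS with the freshness property has width at most $k$.
\end{proposition}
\begin{proof}
From a call $t$ up to its return, every value in a register or in a cell above
$w_{t-1}$ lies in $\theta_t$ or outside $w_{t-1}$. This follows by induction,
since a new register value is an old register value, the stack top, or a fresh
guess. Hence $\Sh(t)\subseteq\theta_t$.
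\qed
\end{proof}

\begin{example}\label{ex:width}
The system of Example~\ref{ex:jump} has width $1$. Its stacks contain no
repeated value, so a value guessed from below a call stays in the register
until that call returns.

Now add the rule $(q,\phi_3,\emptyset)\to(q,\Skip)$, where all classes of
$\phi_3$ are singletons. The stacks still contain no repeated value. However,
one call can now guess all the values below it in turn, so the width is
infinite.
\end{example}

\begin{theorem}\label{th:reduction}
Given a $k$-RPDS $\calP$, an upper bound $W$ on its width, and a regular
valuation defined by arbitrary $m$-RA, one can construct a PDS with a simple
valuation that has the same set of traces. Model checking takes time
polynomial in the size of the instance and in $2^{E+|\varphi|}$, where
\[
E=(W+4m+1)^m\sum_{A\in\At}|Q_A| .
\]
If $\calP$ has the freshness property and $W=k$, the two starting IDs are
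related by a bisimulation that preserves the valuations.
\end{theorem}

Bisimilarity cannot be achieved for all systems of finite width. In
Example~\ref{ex:jump}, let a proposition indicate state $q$. A reachable ID in
state $p$ with $n+1$ cells has $n$ successors that return to $p$ after different
numbers of steps, so they are pairwise non-bisimilar. In a PDS the number of
successors is bounded.

\begin{theorem}\label{th:complexity}
Whether an RPDS has finite width is decidable in exponential time. The model
checking problem is in 3EXPTIME for RPDS of finite width. It is
2EXPTIME-complete for each of the following:
\begin{enumerate}[label=(\alph*)]
\item RPDS with the freshness property;
\item ordinary RPDS of finite width;
\item RPDS supplied with a correct upper bound on their width, written in
binary.
\end{enumerate}
\end{theorem}

To state the converse, we let a specification remember two earlier register
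values.

\begin{definition}
The \emph{history extension} $\Ph$ of a $k$-RPDS $\calP$ is the $(k+2)$-RPDS
with states $P\times\{0,\ldots,k\}$ and transitions
\[
((p,j),(\theta,y_1,y_2),w)\done((q,j'),(\theta',y'_1,y'_2),w').
\]
Here $(p,\theta,w)\done(q,\theta',w')$ is a transition of $\calP$ whose fresh
guesses also avoid $y_1,y_2$, and $j'$ is arbitrary. The pair $(y'_1,y'_2)$ is
$(y_1,y_2)$ if $j=0$, and is $(\theta(j),y_1)$ otherwise; in the latter case
register $j$ is \emph{recorded}. The rules are obtained by extending each guard
of $\calP$ in all ways consistent with this description. The starting ID is
$((p_0,0),(\theta_0,\theta_0(1),\theta_0(1)),d_0)$.
\end{definition}

\begin{theorem}\label{th:dichotomy}
Let $\calP$ be any RPDS.
\begin{enumerate}[label=(\arabic*)]
\item The model checking problem for the fixed system $\Ph$ is decidable iff
$\calP$ has finite width.
\item If $\calP$ is ordinary, the model checking problem for the fixed system
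$\calP$ is decidable iff $\calP$ has finite width.
\end{enumerate}
In both parts, undecidability holds for guess-free automata and a fixed
formula.
\end{theorem}

Runs of $\Ph$ project to runs of $\calP$. During a call, a history register
holds either one of the two history values present at the call or a value
recorded during it. So the width of $\Ph$ exceeds that of $\calP$ by at
most~$2$. The ``if'' directions of Theorem~\ref{th:dichotomy} therefore follow
from Theorem~\ref{th:reduction}. The theorems also show that the systems of
finite width form the largest class closed under $\calP\mapsto\Ph$ on which
model checking is decidable.

\section{PDS simulating RPDS}
\label{sec:pds}

This section proves Theorem~\ref{th:reduction}. At each push, the PDS predicts
which values the call will share, and it keeps names for those values only.

\subsection{Representation of IDs by names}

Fix disjoint sets $N$ of $W+2m+1$ \emph{names} and $Y$ of $2m$
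\emph{variables}. Variables are needed only for the automata, which may guess
stack values that currently have no name.

An \emph{abstract cell} is a triple $\gamma=(a,S,B)$ with $a\in N$,
$S\subseteq B\subseteq N$, $|S|\le W$ and $|B|\le W+1$. The name $a$ stands for
the value of the cell, $B$ lists the names visible one level below, and $S$
lists those that keep their meaning at this level.

For a word $v=\gamma_n\ldots\gamma_1$ with $\gamma_j=(a_j,S_j,B_j)$, put
$V_j=S_j\cup\{a_j\}$ and $V_0=\emptyset$. For a stack $w=d_n\ldots d_1$, put
$w^j=d_j\ldots d_1$.

\begin{definition}
The word $v$ \emph{represents} $w$ if there are injections $\nu_j:V_j\to D$
for $0\le j\le n$ such that, for every $j\in[n]$,
\begin{enumerate}[label=(R\arabic*)]
\item $B_j=V_{j-1}$, $\nu_j(a_j)=d_j$, and $\nu_j$ agrees with $\nu_{j-1}$ on
$S_j$;
\item if $a_j\notin S_j$, then $d_j\notin w^{j-1}$.
\end{enumerate}
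A \emph{$j$-interpretation} is an injective partial map $\mu:N\cup Y\to D$ that
extends $\nu_j$ and sends no name outside $V_j$ into $w^j$. For $\eta\in N^k$,
the pair $((p,\eta),v)$ \emph{represents} $(p,\theta,w)$ if $v$ represents $w$
and $\theta=\mu\eta$ for some $n$-interpretation $\mu$.
\end{definition}

The maps $\nu_j$ are determined by $v$ and $w$, and $\nu_j(V_j)\subseteq w^j$.
By induction on $j$, the word $v$ determines which cells are equal and which
cells each name in $V_j$ denotes. The other names denote distinct values outside
the stack. Hence
\begin{equation}\label{eq:iso}
\text{the IDs represented by one pair $((p,\eta),v)$, if any, form one
isomorphism class.}
\end{equation}

Consider a rule with components $\phi,F$ on $\ell\le m$ registers, a cell
$\gamma=(a,S,B)$, and tuples $\eta,\eta'\in(N\cup Y)^\ell$. The counterpart
of~\eqref{eq:concrete} is
\begin{equation}\label{eq:abstract}
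(\eta,a,\eta')\models\phi
\quad\text{and}\quad
\eta'(i)\in N\setminus S\ \text{ for all } i\in F.
\end{equation}
A \emph{$\gamma$-renaming} of $\eta'$ is an injection
$\sigma:\eta'\cup S\to N\cup Y$ that fixes $S$ pointwise and sends the names
outside $S$ into $N\setminus B$. It prevents clashes of names when $\gamma$ is
popped.

\begin{lemma}\label{lem:step}
Let $v$ represent $w=du$, where $|w|=n$, and let $\gamma=(a,S,B)$ be the top
of $v$.
\begin{enumerate}[label=(\alph*)]
\item If \eqref{eq:abstract} holds and $\mu$ is an $n$-interpretation defined
on $\eta\cup\eta'$, then $\theta=\mu\eta$ and $\theta'=\mu\eta'$
satisfy~\eqref{eq:concrete}.
\item Let $\mu$ be an $n$-interpretation with domain $\eta\cup V_n$, and let
$\theta=\mu\eta$ and $\theta'$ satisfy~\eqref{eq:concrete}. Then $\mu$ extends
to an $n$-interpretation with $\theta'=\mu\eta'$ for some $\eta'$
satisfying~\eqref{eq:abstract}. If $\theta'\cap w$ lies in the range of the
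original $\mu$, the extension adds no variables.
\item For every $n$-interpretation $\mu$ defined on $\eta'$, there are a
$\gamma$-renaming $\sigma$ of $\eta'$ and an $(n-1)$-interpretation $\mu'$ with
$\mu\eta'=\mu'\sigma\eta'$.
\item For every $\gamma$-renaming $\sigma$ of $\eta'$ and every
$(n-1)$-interpretation $\mu'$ defined on $\sigma\eta'$, there are a total
$n$-interpretation $\mu$ and a permutation $\pi$ of $D$ fixing $u$ pointwise
with $\mu\eta'=\pi\mu'\sigma\eta'$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (R2), an $n$-interpretation sends no name outside $S$ into $u$. Together
with injectivity, this gives~(a).

(b) At least $m$ names and $m$ variables lie outside the domain of $\mu$. Give
each value of $\theta'$ outside the range of $\mu$ its own unused variable if it
occurs in $w$, and its own unused name otherwise. A fresh guess occurs in
neither $\theta$ nor $w$, so it receives a name outside $V_n$.

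(c) For $x\in\eta'\cup S$ with $\mu(x)\in\nu_{n-1}(B)$, put
$\sigma(x)=\nu_{n-1}^{-1}\mu(x)$. This fixes $S$ and applies to no other name.
Let $\sigma$ fix the remaining variables and send the remaining names
injectively into $N\setminus B$, which has at least $2m$ elements. Take
$\mu'=\nu_{n-1}\cup\mu\sigma^{-1}$.

(d) Extend $\mu'\sigma$ to an injection $\mu_0:N\cup Y\to D$, using values
outside $u$. It agrees with $\nu_n$ on $S$ and sends all other names outside
$u$. If $a\in S$, let $\pi$ be the identity. Otherwise both $\mu_0(a)$ and $d$
lie outside $u$, and we let $\pi$ exchange them. Take $\mu=\pi\mu_0$.
\qed
\end{proof}

\subsection{Construction of PDS simulating RPDS}

The PDS $\calP'$ has states $P\times N^k$, and its stack symbols are the
abstract cells. Take any rule $(p,\phi,F)\to(q,\com)$ of $\calP$, any cell
$\gamma=(a,S,B)$, and any $\eta,\eta'\in N^k$ satisfying~\eqref{eq:abstract}.
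Put $V=S\cup\{a\}$. Then $\calP'$ has the rules
\begin{alignat*}{2}
((p,\eta),\gamma)&\to((q,\eta'),\Skip)
 &\qquad&\text{if }\com=\Skip,\\
((p,\eta),\gamma)&\to((q,\sigma\eta'),\pop)
 &&\text{if }\com=\pop,\\
((p,\eta),\gamma)&\to((q,\eta'),\push((\eta'(j),S',V)))
 &&\text{if }\com=\push(j).
\end{alignat*}
Here $\sigma$ ranges over the $\gamma$-renamings of $\eta'$, and $S'$ ranges
over the sets with $\eta'\cap V\subseteq S'\subseteq V$ and $|S'|\le W$. The
starting configuration $c'_0=((p_0,\eta_0),(a,\emptyset,\emptyset))$ is obtained
by naming the values of $c_0$ injectively, with $a$ naming $d_0$. It represents
$c_0$.

\begin{proposition}\label{prop:sim}
\begin{enumerate}[label=(\arabic*)]
\item If $c'$ represents $c$, then every successor of $c'$ represents a
successor of $c$.
\item If the width of $\calP$ is at most $W$, then every run of $\calP$ is
represented, position by position, by a run of $\calP'$ from $c'_0$.
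\item If $\calP$ has the freshness property, $W=k$ and $c'$ represents $c$,
then every successor of $c$ is represented by a successor of $c'$.
\end{enumerate}
\end{proposition}
\begin{proof}
Write $c=(p,\mu\eta,w)$ with $|w|=n$, where $\mu$ has domain $\eta\cup V_n$.

(1) For a skip or push rule, extend $\mu$ to $\eta'$ by new values outside $w$
and apply Lemma~\ref{lem:step}(a). This settles the skip case. For a push, let
$\nu_{n+1}$ be the restriction of $\mu$ to $S'\cup\{\eta'(j)\}$. Every name in
$\eta'\setminus S'$ lies outside $V_n$, so its value lies outside $w$. Thus
(R1) and (R2) hold for the new cell, and the restriction of $\mu$ to
$\eta'\cup S'$ is an $(n+1)$-interpretation.

For a pop rule, choose any $(n-1)$-interpretation defined on $\sigma\eta'$.
Parts (d) and (a) of the lemma give an ID represented by $c'$ that has a
successor represented by the given successor of $c'$. By~\eqref{eq:iso}, $c$ has
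such a successor too.

(2) We build the run of $\calP'$ step by step, with the following invariant: for
every cell at height $j\ge2$, the set $\nu_j(S_j)$ consists of the values shared
by the call that pushed it.

Consider the step from time $t$, with stack $w_t=du$ of height $n$. If $n\ge2$,
the call that pushed the top returns at time $t+1$ or later, so it shares every
value of $\theta_{t+1}\cap u$. Hence
$\theta_{t+1}\cap w_t\subseteq\nu_n(V_n)$, which is also true if $n=1$.
Lemma~\ref{lem:step}(b) now gives $\eta'\in N^k$. This handles a skip, and with
part (c) it handles a pop.

For a push, the interval of the new call is contained in that of the call that
pushed $d$, if $n\ge2$. So $\Sh(t+1)\subseteq\nu_n(V_n)$ for the same reason.
Choose $S'=\nu_n^{-1}(\Sh(t+1))$. This set has at most $W$ elements and contains
$\eta'\cap V_n$. The new configuration represents $\rho(t+1)$ as in~(1), and the
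invariant is preserved.

(3) Every transition satisfies $\theta'\cap w\subseteq\theta\cup\{d\}$, so
Lemma~\ref{lem:step}(b) again gives $\eta'\in N^k$. Proceed as in~(2), but take
$S'=\eta'\cap V_n$ at a push.
\qed
\end{proof}

\subsection{Translation of valuations}

For an $m$-RA $\calA=(Q,\delta,\xi)$ and a word $v$ of abstract cells, we define
a \emph{table} $T_{\calA}(v)\subseteq Q\times(N\cup Y)^m$.
\begin{itemize}
\item $(q,\eta)\in T_{\calA}(\varepsilon)$ iff $\eta\models\psi$ for some
$(q,\psi)\in\xi$.
\item $(q,\eta)\in T_{\calA}(\gamma v)$ iff there are a rule
$(q,\phi,F)\to(q',\pop)$, a tuple $\eta'$ satisfying~\eqref{eq:abstract} and a
$\gamma$-renaming $\sigma$ of $\eta'$ with $(q',\sigma\eta')\in T_{\calA}(v)$.
\end{itemize}

\begin{lemma}\label{lem:table}
Let $v$ represent $w$, with $|w|=n$. Then $(q,\eta)\in T_{\calA}(v)$ iff $\calA$
accepts $(q,\mu\eta,w)$ for some $n$-interpretation $\mu$ defined on $\eta$.
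\end{lemma}
\begin{proof}
We use induction on $n$. The case $n=0$ holds because interpretations are
injective. Let $w=du$.

Suppose that $q',\eta',\sigma$ witness $(q,\eta)\in T_{\calA}(v)$. By induction,
$(q',\mu'\sigma\eta',u)$ is accepted for some $(n-1)$-interpretation $\mu'$.
Take $\mu$ from Lemma~\ref{lem:step}(d). Then $(q',\mu\eta',u)$ is isomorphic to
that ID and hence accepted. It is a successor of $(q,\mu\eta,w)$ by part~(a).

Conversely, take the first transition of an accepting computation from
$(q,\mu\eta,w)$, and restrict $\mu$ to $\eta\cup V_n$. By parts (b) and (c), the
target of this transition is $(q',\mu'\sigma\eta',u)$ for some $\eta'$
satisfying~\eqref{eq:abstract}, some renaming $\sigma$ and some
$(n-1)$-interpretation $\mu'$. The induction hypothesis finishes the proof.
\qed
\end{proof}

Following~\cite{EKS03}, we annotate each cell $\gamma_j$ of $\calP'$ with the
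tables $T_{\calA_A}(\gamma_j\ldots\gamma_1)$ for $A\in\At$. A push rule computes
the new tables from the new cell and the tables at the old top. Declare $A$ true
in $((p,\eta),v)$ iff $(p,\bar\eta)\in T_{\calA_A}(v)$. For the annotated PDS
this valuation is simple. By Lemma~\ref{lem:table} and~\eqref{eq:iso}, it agrees
with $\Lambda$ on all represented IDs. Parts (1) and (2) of
Proposition~\ref{prop:sim} now give equality of the sets of traces, and parts
(1) and (3) give the bisimulation.

\subsection{Time complexity}

Since $|N\cup Y|=W+4m+1$, an annotation consists of $E$ bits. The annotated PDS
has $|P|\,|N|^k$ states and at most $|N|\,4^{|N|}2^E$ stack symbols, and
$|N|^m\le E$. Its rules can be enumerated in time polynomial in the size of the
instance and in $2^E$. Proposition~\ref{prop:pds} completes the proof of
Theorem~\ref{th:reduction}.

\section{RPDS of infinite width}
\label{sec:infinite}

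We show that infinite width is always caused by two loops. The first fills the
stack with distinct values, and the second guesses any of them on demand.

\subsection{Clocked runs and derivations}

Freshness depends on the whole stack, which obstructs pumping. We make it local
by using a clock. Identify $D$ with a disjoint union $\Q\uplus U$, where $U$ is
countably infinite and the values of $c_0$ are rational. Let $G$ be the group of
permutations of $D$ that restrict to an order automorphism of $\Q$.

A \emph{control} is a triple $s=(p,\theta,\tau)$ with a \emph{clock}
$\tau\in\Q$. A \emph{clocked transition}
$((p,\theta,\tau),du)\done((q,\theta',\tau'),w')$ is defined like a transition
of $\calP$, with the second condition of~\eqref{eq:concrete} replaced by the
following:
\begin{quote}
$\tau\le\tau'$, every rational in $\theta'$ is at most $\tau'$, and every fresh
guess is a rational greater than $\tau$.
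\end{quote}
Clocked transitions do not inspect $u$ and are preserved by $G$. \emph{Clocked
runs} start from $(s_0,d_0)$, where $s_0=(p_0,\theta_0,\tau_0)$ and $\tau_0$
exceeds all values of $c_0$.

\begin{lemma}\label{lem:clock}
Erasing the clocks of a clocked run gives a run in which no fresh guess has
occurred earlier. Conversely, for every run there is a clocked run that uses
only rationals, has an isomorphic ID at each time, and shares equally many
values at each call.
\end{lemma}
\begin{proof}
In a clocked run, the clock bounds every rational seen so far. This proves the
first claim. For the second, we define injections $\iota_t$ from the values of
$\rho(t)$ to $\Q$, with $\iota_0$ the identity. Let $\iota_{t+1}$ agree with
$\iota_t$ on their common domain and send the other values to distinct rationals
above the clock. Then advance the clock past them. The map
$\iota_t\cup\iota_{t+1}$ is injective, and fresh guesses do not occur in
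$\rho(t)$, so the IDs $\iota_t\rho(t)$ form a clocked run. The values beneath a
call keep their images up to and including its return time.
\qed
\end{proof}

We next apply the usual conversion from pushdown automata to grammars. A
\emph{frame} is a triple $(s,e,x)$ consisting of a control $s$, a \emph{top}
$e\in D$, and an \emph{exit} $x$, which is a control or $\infty$. The exit is the
control just after the current top is popped. The registers and the clock of a
frame are those of $s$. Including all clocks, a frame mentions at most $r=2k+3$
elements of $D$. The \emph{productions}, each tagged with the rule it uses, are
\begin{alignat*}{2}
(s,e,s')&\to\varepsilon&\qquad&\text{if }(s,e)\done(s',\varepsilon),\\
(s,e,x)&\to(s',e,x)&&\text{if }(s,e)\done(s',e),\\
(s,e,x)&\to(s',e',y)\,(y,e,x)&&\text{if }(s,e)\done(s',e'e)
 \text{ and $y$ is a control},\\
(s,e,\infty)&\to(s',e',\infty)&&\text{if }(s,e)\done(s',e'e).
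\end{alignat*}
A \emph{derivation} is an ordered tree labelled by frames according to these
productions, in which every node with an exit other than $\infty$ has a finite
subtree. The first child in the last two productions is a \emph{call node}.

Derivations with root $f_0=(s_0,d_0,\infty)$ correspond to clocked runs, with the
nodes in preorder as the times. The stack at a node consists of $d_0$ and, above
it, the tops of the call nodes on the path to that node. This stack remains in
place throughout the subtree of the node. The subtree of a call node covers the
times from the call up to, but excluding, its return.

A \emph{context} is a derivation from which the proper descendants of one node,
the \emph{hole}, have been removed. We write $f\leadsto f'$ if some context has
root label $f$ and hole label $f'$. Contexts with matching labels can be
composed. A \emph{copy} of a context or derivation is its image under an element
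of $G$.

\begin{lemma}\label{lem:subst}
Let $C$ be a context or derivation whose root has clock $\tau$. Let $y$ be a
value that is not a fresh guess in $C$ and does not occur in the label of the
root or of the hole. Let $z$ be a value absent from $C$ that belongs to $U$ or is
a rational at most $\tau$. Replacing $y$ by $z$ everywhere except in the clocks
gives a context or derivation with the same root and hole labels.
\end{lemma}
\begin{proof}
The replacement is injective on the values of $C$, so all guards still hold.
Clocks and fresh guesses are unchanged. All clocks in $C$ are at least $\tau$, so
they bound $z$ if $z$ is rational.
\qed
\end{proof}

\subsection{Loops}

\begin{definition}
A \emph{loop} is a context from $f$ to $f'$ with $f'=\pi f$ for some $\pi\in G$.
A value is \emph{inner} if it occurs in neither $f$ nor $f'$.
\begin{itemize}
\item A \emph{stack loop} is a loop in which some call node on the path from the
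root (excluded) to the hole (included) has an inner top.
\item A \emph{guess loop} is a loop in which some node has an inner value from
$U$ in a register.
\item A \emph{witness} consists of a stack loop from $f$ to $f'$ and a guess loop
from $g$ to $g'$ such that $f_0\leadsto f$ and $f'\leadsto g$.
\end{itemize}
\end{definition}

A loop $C$ can be iterated by composing the copies $C,\pi C,\pi^2C,\ldots$\,.
Every loop is finite. This is clear if the exit of its root is not $\infty$.
Otherwise the hole also has exit $\infty$, and then no node off the path to the
hole does.

The $G$-orbit of a tuple is determined by its equalities, by which entries are
rational, and by their order. So the number $K$ of orbits of frames is at most
$|P|^2\,2^{O(k\log k)}$. Put
\[
W_1=K(2r+1),\qquad W_2=r+k(2r+2)2^K\ \ge W_1 .
\]

\begin{lemma}\label{lem:loops}
\begin{enumerate}[label=(\arabic*)]
\item If the stack at a node $t$ of a derivation of $f_0$ has more than $W_1$
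distinct values, then two nodes on the path to $t$ delimit a stack loop.
\item If the width of $\calP$ exceeds $W_2$, then there is a witness.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The path contains $K(2r+1)$ call nodes with distinct tops. Select the root
and every $(2r+1)$-th of these nodes. Two of the $K+1$ selected nodes have labels
in the same orbit. Between them, the lower one included, lie at least $2r+1$ call
nodes with distinct tops, and at most $2r$ values fail to be inner.

(2) By Lemma~\ref{lem:clock}, some derivation of $f_0$ uses only rationals and
has a call node $t$ that shares more than $W_2$ values. Part~(1) gives a stack
loop on the path to $t$. It remains to find a guess loop at or below $t$.

More than $k(2r+2)2^K$ of the shared values do not occur in the label of $t$.
That label contains the registers at the return time, if the call returns. So
each of these values is in a register at some node of the subtree of $t$. They
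are on the stack at time $t$, so they are at most the clock, and none is a fresh
guess in the subtree. By Lemma~\ref{lem:subst} we may replace them, within the
subtree, by distinct elements of $U$. A node has only $k$ registers. We can
therefore mark $m_0=(2r+2)2^K$ nodes of the subtree and assign them distinct
values from $U$, each held in a register of its node.

The \emph{weight} of a node is the number of marked nodes in its subtree. Put
$t_0=t$. Given $t_j$ of weight $m_j\ge2r+2$, descend through children of maximal
weight, and let $t_{j+1}$ be the first node whose weight $m_{j+1}$ is at most
$m_j-(2r+1)$. Such a node exists, since the weight along the descent eventually
becomes at most $1$. Its parent has weight at least $m_j-2r$ and at most two
children, so $m_{j+1}\ge(m_j-2r-1)/2$. By induction,
$m_j+2r+1\ge2^{-j}(m_0+2r+1)$. This gives $m_j\ge2r+2$ for all $j<K$, so
$t_0,\ldots,t_K$ are defined.

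Two of these nodes have labels in the same orbit. The loop between them contains
at least $2r+1$ marked nodes, and the value assigned to one of them is inner.
\qed
\end{proof}

For a value $y$ occurring in a stack $w$, let $\low(y,w)$ be the height of its
lowest occurrence.

\begin{lemma}\label{lem:pump}
Suppose that there is a witness. Then there are $a\ge2$, $b\ge1$ and $i\in[k]$
with the following property. For all $n_1,\ldots,n_L\in\N_0$, there are a clocked
run, a word $u$ and times $t_1<\cdots<t_L$ such that $u$ is a suffix of the stack
throughout $[t_1,t_L]$ and
\[
\low(\theta_{t_l}(i),u)=a+bn_l\qquad\text{for all } l\in[L].
\]
\end{lemma}
\begin{proof}
Fix an inner top on the path of the stack loop. Fix a node of the guess loop and
a register $i$ that holds an inner value from $U$ at that node. Let
$n=\max_l n_l$. Build a derivation of $f_0$ by composing, in this order:
\begin{itemize}
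\item a fixed context from $f_0$ to $f$;
\item successive copies $C_0,\ldots,C_n$ of the stack loop;
\item a copy of a context from $f'$ to $g$;
\item $L$ successive copies of the guess loop;
\item a copy of a derivation of $g'$.
\end{itemize}
Each $C_j$ adds the same number $b$ of cells to the stack. Let $z_j$ be its copy
of the fixed inner top. Among the cells added by $C_j$, the lowest one holding
$z_j$ has height $a+bj$, for a constant $a\ge2$.

As $z_j$ is inner, the elements of $G$ fixing the root and hole labels of $C_j$
move $z_j$ to infinitely many values. This uses the density of $\Q$ or the
infinity of $U$. For $j=0,\ldots,n$ in turn, replace $C_j$ by such an image,
chosen so that $z_j$ occurs neither in the stack at the root of $C_j$ nor in the
copies of the guess loop. Only finitely many values are excluded, because loops
are finite. Let $u$ be the stack at the hole of $C_n$. Then $\low(z_j,u)=a+bj$
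for all $j$.

The fixed node of the guess loop is neither its root nor its hole, so its $L$
copies are distinct nodes. List them in temporal order as $t_1<\cdots<t_L$. In
the copy containing $t_l$, replace the inner value in register $i$ at $t_l$ by
$z_{n_l}$. Lemma~\ref{lem:subst} applies: elements of $U$ are never fresh
guesses, and $z_{n_l}$ is on the stack at the root of the copy, hence at most the
clock if it is rational. All the $t_l$ lie in the subtree of the hole of $C_n$,
which is a time interval during which $u$ stays in place.
\qed
\end{proof}

For an ordinary system, a stack loop alone produces every equality pattern.

\begin{lemma}\label{lem:ordinary}
Let $\calP$ be ordinary and have a stack loop whose root label $f$ satisfies
$f_0\leadsto f$. Then there are $a\ge2$ and $b\ge1$ with the following property.
For all $z_0,\ldots,z_n\in D$, there are a permutation $\kappa$ of $D$ and an ID
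on a run whose stack has height $a+bn$ and holds $\kappa z_j$ at height $a+bj$
for every $j$.
\end{lemma}
\begin{proof}
Define $C_0,\ldots,C_n$, $a$ and $b$ as in the previous proof, and complete the
composed context to a derivation of $f_0$. Choose $\kappa$ mapping
$z_0,\ldots,z_n$ to elements of $U$ that occur in no $C_j$. There are no fresh
guesses, so Lemma~\ref{lem:subst} lets us replace the fixed inner top of $C_j$ by
$\kappa z_j$, separately for each $j$. Take the ID at the call node on the path
of $C_n$ that adds the cell at height $a+bn$.
\qed
\end{proof}

\subsection{Deciding finite width}

\begin{proposition}\label{prop:decide}
The width of $\calP$ is infinite iff there is a witness, and this is decidable in
exponential time. A finite width is at most $W_2$, and at most $W_1$ if $\calP$
is ordinary.
\end{proposition}
\begin{proof}
Given a witness, apply Lemma~\ref{lem:pump} to the sequence $0,1,\ldots,n$. The
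call that pushed the top cell of $u$ shares at least $n$ values, so the width is
infinite. Lemma~\ref{lem:loops}(2) gives the converse and the bound $W_2$.

Suppose that $\calP$ is ordinary and has width greater than $W_1$. By
Lemmas~\ref{lem:clock} and~\ref{lem:loops}(1), Lemma~\ref{lem:ordinary} applies.
Use it for $y_1\ldots y_ny_1\ldots y_n$ with distinct $y_j$. A value is in a
register when it has just been pushed. So the call that pushed the cell at height
$a+bn$ shares at least $n$ values, and the width is infinite.

For the algorithm, represent $G$-invariant relations on frames by their sets of
orbits. For a fixed arity there are $|P|^{O(1)}2^{O(k\log k)}$ orbits. Boolean
operations and projections take time polynomial in this number, which also bounds
the length of a fixed-point iteration. The productions are invariant relations
that can be read off the rules.

First compute the frames that have a derivation. Those with an exit other than
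$\infty$ form a least fixed point of the productions. Given these, the ones with
exit $\infty$ form a greatest fixed point. Discard all other frames and all
productions containing them. The relation $\leadsto$ is then the reflexive
transitive closure of the parent--child relation of the productions.

Let $f,f'$ lie in the same orbit. There is a stack loop from $f$ to $f'$ iff some
push production has a parent $h$ and a first child $h_1$ such that
$f\leadsto h$, $h_1\leadsto f'$ and the top of $h_1$ is inner. There is a guess
loop from $f$ to $f'$ iff some frame $h$ has an inner value from $U$ in a register
and one of the following holds:
\begin{itemize}
\item $f\leadsto h\leadsto f'$;
\item some production has a parent $h_0$ and two children $h_1,h_2$, in either
order, with $f\leadsto h_0$, $h_1\leadsto h$ and $h_2\leadsto f'$.
\end{itemize}
The existence of a witness is thus decided by a fixed number of further
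operations.
\qed
\end{proof}

Theorem~\ref{th:complexity} follows. In cases (a)--(c) we have a bound $W$ that is
at most exponential, by Proposition~\ref{prop:fresh}, by
Proposition~\ref{prop:decide}, or by assumption. Then $E$ is at most exponential,
and Theorem~\ref{th:reduction} gives 2EXPTIME. In general we take $W=W_2$ and
obtain 3EXPTIME. The systems of Theorem~\ref{th:hard} belong to all three classes,
with $W=k$.

\subsection{Undecidability}

The next two propositions complete the proof of Theorem~\ref{th:dichotomy}.

\begin{proposition}
If $\calP$ has infinite width, the model checking problem for $\Ph$ is
undecidable, even for guess-free automata and a fixed formula.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:decide} there is a witness. Take $a,b,i$ from
Lemma~\ref{lem:pump}. We reduce from the halting problem for deterministic
two-counter machines started with zero counters~\cite{Min67}.

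Let the locations be $0,\ldots,M-1$, where $0$ is initial and $M-1\ne0$ is halting
and idles forever. By inserting idle steps, we may assume that the steps act
alternately on the two counters. A step from location $\ell$ with value $x$ in the
active counter leads to a location $\ell'$ and a value $x+\epsilon\ge0$. Here
$\ell'$ and $\epsilon\in\{-1,0,1\}$ depend only on $\ell$ and on whether $x=0$.
Define
\[
\nxt(n',n)=\ell'+M(x+\epsilon),
\qquad\text{where }\ell=n\bmod M\text{ and }x=\lfloor n'/M\rfloor .
\]
Let $n_1=n_2=0$ and $n_{l+2}=\nxt(n_l,n_{l+1})$. Each term encodes the current
location and the counter last acted on. The machine halts iff
$n_l\bmod M=M-1$ for some $l$.

In an ID $((p,j),(\theta,y_1,y_2),w)$ of $\Ph$, a value $y$ has \emph{number}
$\#y=n\in\N_0$ if it occurs in $w$ and $\low(y,w)=a+bn$. We use three
propositions.
\begin{itemize}
\item $A_1$: $\#y_1=\#y_2=0$.
\item $A_2$: both $y_1$ and $y_2$ have numbers and, if $j\ne0$, then
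$\#\theta(j)=\nxt(\#y_2,\#y_1)$.
\item $A_3$: $y_1$ has a number and $\#y_1\bmod M=M-1$.
\end{itemize}
The difference $\nxt(n',n)-n'$ is determined by the residues of $n$ and $n'$
modulo $M$ and by whether $n'<M$. So these conditions only test residues of
heights, and compare heights and their differences with constants. They are
regular properties of the word in which each cell is replaced by the set of
registers equal to it. An RA that never changes its registers can check them.

We claim that the machine halts iff some run of $\Ph$ violates
$\neg\Diamond(A_1\land(A_2\Until A_3))$.

Suppose that a run violates the formula. A value occurring in two consecutive
stacks has the same lowest height in both. Start at a time satisfying
$A_1\land(A_2\Until A_3)$. By induction, as long as $A_2$ holds, the pair
$(\#y_2,\#y_1)$ equals $(n_l,n_{l+1})$ for some $l$. When $A_3$ is reached,
$\#y_1$ is again a term of the sequence, so the machine halts.

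Conversely, let $n_L\bmod M=M-1$, so that $L\ge3$. Apply Lemma~\ref{lem:pump} to
$n_1,\ldots,n_{L+1}$. We have $t_1\ge1$ because $a\ge2$. By
Lemma~\ref{lem:clock}, the fresh guesses of the resulting run avoid all earlier
values. The run therefore lifts to a run of $\Ph$ that records register $i$ at the
times $t_1,\ldots,t_L$ and records nothing else. Now $A_1$ holds at $t_2+1$, $A_2$
holds throughout $[t_2+1,t_L]$, and $A_3$ holds at $t_L+1\le t_{L+1}$.
\qed
\end{proof}

For ordinary systems we use the undecidability of universality, as
in~\cite{TSS22}. Namely, given a guess-free $\ell$-RA $\calB$, a state $q_0$ and
an assignment $\beta$, it is undecidable whether $\calB$ accepts $(q_0,\beta,z)$
for all $z\in D^*$~\cite[Theorem~5.1]{NSV04}. (The automata of~\cite{NSV04} load
only input values into their registers.)

\begin{proposition}
If $\calP$ is ordinary and has infinite width, the model checking problem for
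$\calP$ is undecidable, even for a guess-free automaton and the formula $\Box A$.
\end{proposition}
\begin{proof}
A witness exists, so Lemma~\ref{lem:ordinary} provides $a$ and $b$. Given
$\calB,q_0,\beta$, call a stack $w$ \emph{bad} if $|w|=a+bn$ for some $n\in\N_0$
and its \emph{sample} $w(0)w(b)\ldots w(bn)$ has the form $\beta'z$, where
$\beta'\in D^\ell$ has the equality pattern of $\beta$ and $\calB$ does not accept
$(q_0,\beta',z)$.

A guess-free RA with $\max(k,\ell)$ registers accepts exactly the IDs whose stack
is not bad. It nondeterministically performs one of three checks:
\begin{itemize}
\item the height is not of the form $a+bn$;
\item the sample does not begin with $\ell$ values in the pattern of $\beta$;
\item after the first $\ell$ sampled values are loaded, $\calB$ accepts the rest
of the sample.
\end{itemize}
To locate the end of the sample, it chooses a sampled cell and verifies that
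exactly $a-1$ cells follow.

Let this automaton define $A$. If $\calB$ is universal, no stack is bad, since
acceptance is invariant under permutations of $D$. Otherwise
Lemma~\ref{lem:ordinary} gives a bad stack on some run. Hence $\Box A$ holds on
all runs iff $\calB$ is universal.
\qed
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

The reduction from RPDS to PDS needs no assumption on the automata of the
valuation, and on the system it needs only finite width, a decidable property.
Finite width characterizes decidable model checking for ordinary systems, and for
all systems once history registers are added. In the setting of~\cite{TSS22} the
problem is 2EXPTIME-complete, so the extra exponential caused by determinization
is unavoidable.

Two questions remain open for systems that mix fresh and unrestricted guesses.
When no bound on the width is supplied, our bounds leave a gap between 2EXPTIME
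and 3EXPTIME. We also do not classify the fixed systems of infinite width that
have decidable model checking without history registers.

\begin{thebibliography}{99}

\bibitem{BCGK12}
B.~Bollig, A.~Cyriac, P.~Gastin, K.~Narayan Kumar,
Model checking languages of data words, in: FoSSaCS 2012.

\bibitem{BHLM14}
B.~Bollig, P.~Habermehl, M.~Leucker, B.~Monmege,
A robust class of data languages and an application to learning,
Log. Methods Comput. Sci. 10~(4) (2014).

\bibitem{BEM97}
A.~Bouajjani, J.~Esparza, O.~Maler,
Reachability analysis of pushdown automata: Application to model-checking,
in: CONCUR 1997.

\bibitem{CKS81}
A.~K. Chandra, D.~C. Kozen, L.~J. Stockmeyer,
Alternation, J. ACM 28~(1) (1981) 114--133.

\bibitem{CL15}
L.~Clemente, S.~Lasota,
Reachability analysis of first-order definable pushdown systems,
in: CSL 2015. arXiv:1504.02651.

\bibitem{EKS03}
J.~Esparza, A.~Ku\v{c}era, S.~Schwoon,
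Model checking LTL with regular valuations for pushdown systems,
Inf. Comput. 186~(2) (2003) 355--376.

\bibitem{KF94}
M.~Kaminski, N.~Francez,
Finite-memory automata, Theor. Comput. Sci. 134~(2) (1994) 329--363.

\bibitem{Min67}
M.~L. Minsky, Computation: Finite and Infinite Machines, Prentice-Hall, 1967.

\bibitem{MRT17}
A.~S. Murawski, S.~J. Ramsay, N.~Tzevelekos,
Reachability in pushdown register automata,
J. Comput. Syst. Sci. 87 (2017) 58--83.

\bibitem{MT18}
A.~S. Murawski, N.~Tzevelekos,
Algorithmic games for full ground references,
Form. Methods Syst. Des. 52~(3) (2018) 277--314.

\bibitem{NTS23}
R.~Nakanishi, Y.~Takata, H.~Seki,
Pumping lemmas for languages expressed by computational models with registers,
IEICE Trans. Inf. Syst. (2023). doi:10.1587/transinf.2022FCP0004.

\bibitem{NSV04}
F.~Neven, T.~Schwentick, V.~Vianu,
Finite state machines for strings over infinite alphabets,
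ACM Trans. Comput. Log. 5~(3) (2004) 403--435.

\bibitem{STS21}
R.~Senda, Y.~Takata, H.~Seki,
LTL model checking for register pushdown systems,
IEICE Trans. Inf. Syst. (2021). doi:10.1587/transinf.2020EDP7265.

\bibitem{TSS22}
Y.~Takata, R.~Senda, H.~Seki,
Reduction of register pushdown systems with freshness property to pushdown
systems in LTL model checking, arXiv:2203.11826 (2022).

\bibitem{Tze11}
N.~Tzevelekos, Fresh-register automata, in: POPL 2011.

\end{thebibliography}

\end{document}
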